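\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{condition}{Condition}
\newtheorem*{settings}{Settings}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
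\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\vchi}{\boldsymbol{\chi}}
\newcommand{\vell}{\boldsymbol{\ell}}
\newcommand{\vlam}{\boldsymbol{\lambda}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
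\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Var}{Var}

\title{Weight Outliers in Linear-Width Two-Layer Networks:\\ Any Number of Steps of Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the outlying singular values of the first layer of a two-layer network trained on the correlation loss, when the width $N$, the dimension and the sample size are proportional. Moniri and Hassani treated two gradient steps of size $N^{\alpha_t}$, $\alpha_t<1/2$, with a polynomial activation. We allow any number of steps, possibly growing with $N$, any schedule, and any smooth activation with polynomially bounded derivatives. When the steps sum to at most $N^{1/2-\delta}$, we locate every outlier up to an additive $o(1)$ through an explicit deterministic matrix of fixed size. This also corrects the two-step expansion, whose remainder can diverge under batch reuse. Under a condition on the Hermite coefficients, we prove matching upper and lower bounds on each spike, and so count the outliers exactly. With many equal steps of total size $N^\alpha$, a generic nonlinear activation gives $\lfloor 1/(1-2\alpha)\rfloor$ outliers away from the transition points, whatever its degree. At the boundary $\alpha=1/2$ we find the growth exponent of each leading singular value, and show that two steps with $\tanh$ already give an unbounded number of diverging ones. Finally, we relate the alignment of the outliers with the target to the first power of the label that is correlated with the input.
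\end{abstract}

\section{Introduction}

A network that learns features leaves a trace in the spectrum of its weights: a few singular values move away from the random bulk, and their singular vectors hold the learned directions. The basic model for this effect is the two-layer network
\begin{align*}
f_{\rm NN}(\bx)=\ba^\top\sigma(\bW\bx),\qquad \ba\in\R^N,\quad \bW\in\R^{N\times d},
\end{align*}
trained on $n$ samples in the \emph{linear-width} regime $n\asymp d\asymp N$.

One gradient step on $\bW$ adds a single spike to the initialization $\bW_0$ \cite{Ba}. Moniri and Hassani \cite{MH} examined two steps, of sizes $\eta_t\asymp N^{\alpha_t}$ with $\alpha_t\in[0,1/2)$, for a polynomial $\sigma$ of degree $L$. Their main result \cite[Theorem 4]{MH} approximates $\bW_2-\bW_0$ by $1+\Lambda$ rank-one terms, where
\begin{align}\label{eq:Lambda}
\Lambda=\min\Big(L-1,\Big\lfloor\frac{\alpha_2}{1/2-\alpha_1}\Big\rfloor\Big).
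\end{align}
Such an expansion bounds the number of outliers from above. A lower bound requires the directions to be linearly independent in a quantitative sense, and locating the outliers requires their Gram matrix. Neither is established there, and the case $\alpha_t=1/2$ is left open. This leads to our questions.
\begin{quote}
\emph{After an arbitrary number of gradient steps, how many outliers are there, and where are they? What changes when the steps reach the size $\sqrt N$? Which outliers carry information about the target?}
\end{quote}

\subsection{Contributions}
\begin{itemize}
\item We expand the weights $\bW_T$ into spikes for any number $T$ of steps, for smooth activations and general multi-index targets (Theorem~\ref{thm:expansion}). For $T=2$ our directions differ from those of \cite{MH}. Proposition~\ref{prop:counter} shows that the change is necessary.
\item We locate the outliers up to an additive $\oP(1)$, including those that diverge and those that are just leaving the bulk (Theorem~\ref{thm:location}).
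\item We find the exact order of each spike (Theorem~\ref{thm:orders}). This gives the number of outliers and the iteration at which each appears (Corollary~\ref{cor:count}). In long runs the degree of $\sigma$ no longer limits their number.
\item We obtain the growth exponents of the leading singular values for total step-size up to and including $\sqrt N$ (Theorem~\ref{thm:boundary}).
\item We compute the alignment of the singular vectors themselves with the target, and compare reused and fresh batches (Theorem~\ref{thm:align}).
\end{itemize}

\section{Prior Work}

\paragraph{One and Two Steps.} The closest work is \cite{MH}. From it we take the model and the idea of ordering the spikes by entrywise powers of $\ba$. The one-step spike is analyzed in \cite{Ba}, and a fixed number of steps of constant size in \cite{WWF}. One step at the boundary scale is studied in \cite{Cui,DandiRMT}. The exponents $(k-1)/(2k)$ in Corollary~\ref{cor:count} appeared in \cite{MLHD} for a different matrix, namely the features after one step. Young, Mont\'ufar and Sonthalia \cite{YMS} recently identified variance terms missing from that feature expansion. Our correction concerns the weights.

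\paragraph{Spectra Along Training.} Lauditi, Pehlevan and Bordelon \cite{LPB} track outliers by dynamical mean-field theory. They treat nonlinear networks with fixed input dimension and batch size, and linear networks in the proportional limit. Demir and Do\u{g}an \cite{DD} study spikes orthogonal to the teacher under one-pass SGD with batch size one.

\paragraph{Batch Reuse.} In narrow networks, a reused sample feeds its label back into its own preactivation, so that training can exploit nonlinear functions of the label \cite{DandiReuse,Lee,Arnaboldi}. This known mechanism underlies Proposition~\ref{prop:counter} and Theorem~\ref{thm:align}. Powers of the label are used in this way in \cite{Lee}.

\paragraph{Tools.} Our expansion of a single neuron is a Butcher series \cite[Chapter III]{HLW}. Cactus graphs are known to govern limits of polynomial expressions in random matrices \cite{AuMale,GJKP}. Lemma~\ref{lem:independence} adapts the asymptotic orthogonality of injectively labeled trees used in \cite{JP}. The map from a spike to an outlier is that of \cite{BGN}.

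\subsection{Notation}
We write $s_j(\cdot)$ for the $j$-th largest singular value and $\br_j(\cdot)$ for a corresponding unit right singular vector. Entrywise products are denoted by $\odot$, coordinate vectors by $\be_k$, and Hermite polynomials by $H_k$. The variable $G$ is standard Gaussian. ``With high probability'' means with probability $1-o(1)$. Constants $c,C>0$ do not depend on $N$ or $T$. We write $Z\prec u$ if $\Ex|Z/u|^p=O(N^\epsilon)$ for all $p,\epsilon>0$. This relation is preserved by sums and products, and it implies $\mathbb P(|Z|>N^\epsilon u)=O(N^{-p})$ for all $p,\epsilon>0$.

\section{Problem Setting}

The samples are independent, with
\begin{align*}
\bx_i\sim\normal(0,\bI_d),\qquad y_i=g(\bU_\star^\top\bx_i)+\varepsilon_i,\qquad i\in[n].
\end{align*}
Here $\bU_\star\in\R^{d\times M}$ has orthonormal columns $\vbeta_{\star,1},\dots,\vbeta_{\star,M}$, and $\varepsilon_i\sim\normal(0,\sigma_\varepsilon^2)$ is independent noise. The matrix $\bX$ has rows $\bx_i^\top$. The entries of $\bW_0$ and $\ba$ are $\normal(0,1/d)$ and $\normal(0,1/N)$, independent of each other and of the data. The vector $\ba$ stays fixed.

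Split $[n]$ into deterministic batches $I_1,\dots,I_B$ with $|I_b|=\xi_bn$. Let $\by^{(b)}$ have entries $y_i1\{i\in I_b\}/\xi_b$. Step $t\in[T]$ is a gradient step of size $\eta_t$ on the correlation loss $1-|I_{b_t}|^{-1}\sum_{i\in I_{b_t}}y_if_{\rm NN}(\bx_i)$ of a batch $b_t$. Row $j$ of the weights therefore follows
\begin{align}\label{eq:gd}
\bw_{t,j}=\bw_{t-1,j}+\eta_ta_j\,\bff_{b_t}(\bw_{t-1,j}),\qquad
\bff_b(\bw):=\frac1n\bX^\top\big(\by^{(b)}\odot\sigma'(\bX\bw)\big).
\end{align}

\begin{settings}
The sequence $(b_t)$ is arbitrary, so several epochs over the batches are allowed. The \textbf{reused batch} setting is $B=1$. The \textbf{fresh batch} setting is $T=B$ and $b_t=t$.
\end{settings}

The loss in \cite{MH} is defined with an absolute value, which multiplies each $\eta_t$ by a data-dependent sign, although the proofs there use \eqref{eq:gd}. In Theorems~\ref{thm:expansion} and~\ref{thm:location} the steps may have either sign and may depend on all the randomness, so both versions are covered.

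\subsection{Conditions}

\begin{condition}\label{c:dim}
As $N\to\infty$, the ratios $\phi=d/n$, $\psi=N/d$ and $\xi_b$ converge to positive finite limits. The objects $M,B,g,\sigma,\sigma_\varepsilon$ are fixed.
\end{condition}
The symbols $\phi,\psi,\xi_b$ always denote the ratios at finite $N$.

\begin{condition}\label{c:smooth}
The activation $\sigma$ is nonconstant and $C^\infty$, and each of its derivatives is polynomially bounded. The link $g$ is $C^1$ with polynomially bounded gradient, and $\Var(y_1)>0$.
\end{condition}
Let $c_k=\Ex\sigma^{(k)}(G)/k!$ be the Hermite coefficients of $\sigma$. Let $L$ be its degree, with $L=\infty$ if it is not a polynomial. Put
\begin{align*}
\eta=\sum_{t\le T}|\eta_t|,\qquad \eta_{<t}=\sum_{s<t}|\eta_s|,\qquad D_T=1+(L-1)+\dots+(L-1)^{T-1}.
\end{align*}

\begin{condition}\label{c:steps}
We have $\eta\le C\sqrt N$, and one of the following holds for a fixed integer $K$:
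\begin{itemize}
\item[(a)] $\eta_{<T}\le CN^{1/2-\delta}$ for a fixed $\delta>0$, and $K\ge1/(2\delta)$;
\item[(b)] $L<\infty$, $T$ is fixed, and $K\ge D_T$.
\end{itemize}
\end{condition}
In case (a), $T$ may depend on $N$ in any way. We call the schedule \emph{subcritical} if $\eta\le CN^{1/2-\delta}$ for a fixed $\delta>0$. Then (a) holds for all large enough $K$, and we always take such a $K$. The schedules of \cite{MH} are subcritical.

\section{Spectrum of the Weight Matrix}

The learned directions are indexed by rooted trees $\tau$ whose vertices carry colors $b(v)\in[B]$, taken up to isomorphism. Let $|\tau|$ be the number of vertices, $\deg v$ the number of children of $v$, and $\aut(\tau)$ the number of automorphisms. We write $\tau=[\tau_1,\dots,\tau_r]_b$ if the root has color $b$ and subtrees $\tau_1,\dots,\tau_r$, where $r\ge0$. Define recursively
\begin{align}\label{eq:F}
\bF_\tau(\bw)=\frac1n\bX^\top\bp_\tau,\qquad
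\bp_\tau=\by^{(b)}\odot\sigma^{(1+r)}(\bX\bw)\odot\bX\bF_{\tau_1}(\bw)\odot\dots\odot\bX\bF_{\tau_r}(\bw).
\end{align}
Let $\bv_\tau=\Ex_\bw\bF_\tau(\bw)$, where the average is over $\bw\sim\normal(0,\bI_d/d)$ with the data fixed. A \emph{labeling} of $\tau$ gives each vertex a time $t(v)\in[T]$ with $b_{t(v)}=b(v)$, so that every child has a smaller time than its parent. Set
\begin{align*}
\omega(\tau)=\sum_{\text{labelings}}\ \prod_v\eta_{t(v)},\qquad
\bu_k=\sum_{|\tau|=k}\frac{\omega(\tau)}{\aut(\tau)}\bv_\tau .
\end{align*}

\begin{theorem}\label{thm:expansion}
Under Conditions~\ref{c:dim}--\ref{c:steps}, for every $\epsilon>0$, with high probability,
\begin{align*}
\Big\|\bW_T-\bW_0-\sum_{k=1}^K\ba^{\odot k}\bu_k^\top\Big\|_\op\le\eta N^{\epsilon-1/2}.
\end{align*}
\end{theorem}

For a subcritical schedule the remainder vanishes, and the rank $K$ does not depend on $T$. For $T=2$ and $k\ge2$ only stars have labelings, so
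\begin{align}\label{eq:two}
\bu_k=\frac{\eta_2\eta_1^{k-1}}{(k-1)!\,n}\,\bX^\top\Ex_\bw\Big[\by^{(b_2)}\odot\sigma^{(k)}(\bX\bw)\odot\big(\bX\bff_{b_1}(\bw)\big)^{\odot(k-1)}\Big].
\end{align}
The approximation in \cite[Theorem 4]{MH} is $\widetilde\bW_2=\bW_0+\sum_{k\le1+\Lambda}\ba^{\odot k}\tilde\bu_k^\top$, where $\tilde\bu_k$ is obtained from $\bu_k$ by replacing each derivative of $\sigma$ by its Gaussian mean. Its proof discards the remainder of the first step inside $\sigma'$. That remainder is small in operator norm, but its rows are as long as the rows of the first spike, and they are correlated with the preactivations.

\begin{proposition}\label{prop:counter}
Take two steps on a reused batch, with $\eta_t\asymp N^{\alpha_t}$, $\alpha_t<1/2$ and $\alpha_1+\alpha_2>1/2$. Let $M=1$, $\sigma_\varepsilon=0$, $g=H_2+H_3$ and $\sigma=H_1+H_2+H_3$. With or without the absolute value in the loss, with high probability,
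\begin{align*}
\|\bW_2-\widetilde\bW_2\|_\op\ge cN^{\alpha_1+\alpha_2-1/2}.
\end{align*}
\end{proposition}

Thus the $\oP(1)$ remainder stated in \cite{MH} fails in this example. With the directions \eqref{eq:two}, the form of that expansion and its rank bound $1+\Lambda$ are valid.

\paragraph{Location of the Outliers.} We next describe the inner products of the vectors $\bv_\tau$. A \emph{reference sample} consists of three independent parts: a color $b$ with law $(\xi_b)$, a vector $\vchi=(\bz,h,h')\sim\normal(0,\bI_{M+2})$, and a noise $\varepsilon$. Its label is $y=g(\bz)+\varepsilon$.

Let $\cT=(V,E)$ be a tree with a function $\gamma_v(b,y,\bz,h,h')$, called a weight, at each vertex. For a partition $\pi$ of $V$, form the multigraph $\cT/\pi$ by merging each block to a point and keeping all edges. Call it a \emph{cactus} if each edge lies on at most one cycle. Loops and pairs of parallel edges count as cycles, and an edge on no cycle is a \emph{bridge}. Draw one reference sample for each block, independently, and attach it to all vertices of that block. Define
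\begin{align}\label{eq:val}
\val_\pi(\cT)=1\{\cT/\pi\text{ is a cactus}\}\ \phi^{|V|-|\pi|}\ \Ex\Big[\prod_{v\in V}\gamma_v\prod_{\text{bridges }uv}\vchi_u^\top\vchi_v\Big],
\end{align}
and let the \emph{value} of $\cT$ be $\sum_\pi\val_\pi(\cT)$.

Give each vertex $v$ of a colored rooted tree the weight $\xi_{b(v)}^{-1}1\{b=b(v)\}\,y\,\sigma^{(1+\deg v)}(h)$. Let $\bGam$ be the symmetric matrix indexed by $[M]\cup\{\tau:|\tau|\le K\}$ with the following entries.
\begin{itemize}
\item For $p,p'\in[M]$, $\Gamma_{pp'}=1\{p=p'\}$.
\item $\Gamma_{p\tau}$ is the value of $\tau$ with the weight of its root multiplied by $z_p$.
\item $\Gamma_{\tau\tau'}$ is the value of the tree formed by joining the roots of $\tau$ and $\tau'$ by an edge, with $h'$ in place of $h$ in the weights of $\tau'$.
\end{itemize}
This matrix is positive semidefinite by Lemma~\ref{lem:gram}. Let $\bOm$ have rows indexed by $[K]$ and columns indexed like $\bGam$. Its only nonzero entries are $\Omega_{k\tau}=N^{(1-k)/2}\omega(\tau)/\aut(\tau)$ for $|\tau|=k$. With $\bH=(\Ex G^{k+l})_{k,l\in[K]}$, set
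\begin{align*}
\bS=\bH^{1/2}\bOm\bGam^{1/2},\qquad
\rho(\theta)=\begin{cases}1+\sqrt\psi,&\theta\le\psi^{1/4},\\ \theta^{-1}\sqrt{(\theta^2+1)(\theta^2+\psi)},&\theta>\psi^{1/4}.\end{cases}
\end{align*}
The matrix $\bS$ has fixed size and is a deterministic function of the schedule. The following is our main result.

\begin{theorem}\label{thm:location}
Assume Conditions~\ref{c:dim}--\ref{c:steps}. There are matrices $\bP,\bQ$ with orthonormal columns, independent of $\bW_0$, such that for every $\epsilon>0$, with high probability,
\begin{align}\label{eq:PSQ}
\|\bW_T-\bW_0-\bP\bS\bQ^\top\|_\op\le\eta N^{\epsilon-1/2}.
\end{align}
If the schedule is subcritical, then for every $j\le K$,
\begin{align*}
s_j(\bW_T)=\rho\big(s_j(\bS)\big)+\oP(1).
\end{align*}
If, in addition, the distance from $s_j(\bS)$ to zero and to the other singular values of $\bS$ diverges, then for every $p\in[M]$,
\begin{align*}
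|\vbeta_{\star,p}^\top\br_j(\bW_T)|=|\be_p^\top\bGam^{1/2}\br_j(\bS)|+\oP(1).
\end{align*}
\end{theorem}

\paragraph{Number of Outliers.} Theorem~\ref{thm:location} makes no assumption on the Hermite coefficients. A closed-form count needs one. Let $\cK=\{k_1<k_2<\cdots\}$ be the odd positive integers if $\sigma'$ is even, and all positive integers otherwise.

\begin{condition}\label{c:generic}
The schedule is deterministic with $\eta_t\ge0$, and one of the following holds:
\begin{itemize}
\item[(a)] $c_k\ne0$ for every $k\in\cK$ with $k\le L$;
\item[(b)] all steps are equal, $T\to\infty$, and $c_1c_{k_2}\ne0$.
\end{itemize}
\end{condition}
Case (a) covers generic polynomials. It also covers $\tanh$, $\mathrm{erf}$ and $\sin$, whose derivatives are Fourier transforms of positive measures. Case (b) covers softplus and GELU. Define
\begin{align*}
\theta_k=N^{(1-k)/2}\max\big\{\omega(\tau):\ |\tau|=k,\ \deg v<L\text{ for all }v\big\},
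\end{align*}
with $\max\emptyset=0$. For nonnegative steps, $\omega(\tau)\le\sum_t\eta_t\eta_{<t}^{k-1}$ when $|\tau|=k$. The right side is the sum of $\omega$ over the colorings of a star, so
\begin{align}\label{eq:star}
\theta_k\asymp\sum_{t\le T}\eta_t\Big(\frac{\eta_{<t}}{\sqrt N}\Big)^{k-1}\qquad\text{for }k\le L.
\end{align}

\begin{theorem}\label{thm:orders}
Under Conditions~\ref{c:dim}--\ref{c:generic}, $s_j(\bS)\asymp\theta_{k_j}$ whenever $k_j\le K$.
\end{theorem}

We say that $\bW_T$ has \emph{exactly $r$ outliers} if $s_r(\bW_T)\to\infty$ in probability and $s_{r+1}(\bW_T)=1+\sqrt\psi+\oP(1)$.

\begin{corollary}\label{cor:count}
Assume Conditions~\ref{c:dim}, \ref{c:smooth} and~\ref{c:generic}, and let the schedule be subcritical.
\begin{itemize}
\item[(i)] Let $T=2$ and $\eta_t\asymp N^{\alpha_t}$ with $\alpha_t\in[0,1/2)$ and $\alpha_2/(1/2-\alpha_1)\notin\mathbb Z$. There are exactly $1+\lfloor\Lambda/2\rfloor$ outliers if $\sigma'$ is even, and exactly $1+\Lambda$ otherwise.
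\item[(ii)] Let the steps be equal, with $T$ fixed or $T\to\infty$. Let $\eta\asymp N^\alpha$ with $\alpha\in(0,1/2)$ and $1/(1-2\alpha)\notin\mathbb Z$. The exact number of outliers is
\begin{align*}
\#\Big\{k\in\cK:\ k\le\min\Big(D_T,\frac1{1-2\alpha}\Big)\Big\}.
\end{align*}
\item[(iii)] Let the batch be reused, with equal steps, $T\to\infty$ and $L\ge2$. There are constants $\kappa_j>0$, independent of the schedule, such that
\begin{align*}
s_j(\bW_T)=\rho\Big((\kappa_j+o(1))\,\eta^{k_j}N^{(1-k_j)/2}\Big)+\oP(1).
\end{align*}
\end{itemize}
\end{corollary}

By (iii), the $j$-th outlier leaves the bulk when $\eta$ crosses $(\psi^{1/4}/\kappa_j)^{1/k}N^{(k-1)/(2k)}$, where $k=k_j$. With GELU and $\eta_t=1$, the second, third and fourth outliers appear after order $N^{1/4}$, $N^{1/3}$ and $N^{3/8}$ iterations. The same holds for $\sigma=H_1+H_2$, for which two steps give at most two outliers.

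\paragraph{The Boundary Scale.} We now drop Condition~\ref{c:steps} and let any of the steps have size $\sqrt N$.

\begin{theorem}\label{thm:boundary}
Assume Conditions~\ref{c:dim}, \ref{c:smooth} and~\ref{c:generic}, and $\eta\le C\sqrt N$. Suppose that $L<\infty$ and $T$ is fixed, or that $L=\infty$ and $\sigma'$ is bounded. For every fixed $j$ and $\epsilon>0$, with high probability,
\begin{align*}
N^{-\epsilon}(1+\theta_{k_j})\le s_j(\bW_T)\le N^{\epsilon}(1+\theta_{k_j}).
\end{align*}
\end{theorem}

For example, take $\sigma=\tanh$, $T=2$, $\alpha_1=1/2$ and $\alpha_2\in(0,1/2]$. By \eqref{eq:star}, $s_j(\bW_2)=N^{\alpha_2+\oP(1)}$ for \emph{every} fixed $j\ge2$. So $\bW_2$ is not a bounded-rank perturbation of any matrix of bounded norm. In particular, Theorem~\ref{thm:expansion} cannot hold under $\eta\le C\sqrt N$ alone.

Polynomials behave differently. Under Condition~\ref{c:generic}(a), if $T$ is fixed and all steps have order $\sqrt N$, then \eqref{eq:PSQ} and Theorem~\ref{thm:orders} give exactly $\#\{k\in\cK:k\le D_T\}$ singular values of order $\sqrt N$. All others are at most $N^\epsilon$.

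\section{Analysis of the Learned Directions}

Theorem~\ref{thm:location} gives the overlap of each separated outlier with the target. We now ask when it is nonzero. Let
\begin{align*}
k_\star=\inf\{k\ge1:\ \Ex[y^k\bz]\ne0\}.
\end{align*}
Thus $k_\star=1$ exactly when the target has a linear part.

\begin{theorem}\label{thm:align}
Assume Conditions~\ref{c:dim}, \ref{c:smooth} and~\ref{c:generic}, and let the schedule be subcritical. Fix $j$, put $k=k_j$, and suppose that $\theta_k\to\infty$.
\begin{itemize}
\item[(i)] If $k<k_\star$, then $\bU_\star^\top\br_j(\bW_T)=\oP(1)$. With \textbf{fresh batches}, this holds for every such $j$ as soon as $k_\star>1$.
\item[(ii)] Let the batch be \textbf{reused} and $k=k_\star\ge2$. Consider the two cases
\begin{align*}
\mu=\begin{cases}\Ex\big[\sigma^{(k)}(G)\,\sigma'(G)^{k-1}\big],&T=2,\\[2pt]
\Ex\big[\big((\sigma'\tfrac{d}{dx})^{k-1}\sigma'\big)(G)\big],&\text{equal steps and }T\to\infty.\end{cases}
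\end{align*}
If $\mu\neq0$, then $\|\bU_\star^\top\br_j(\bW_T)\|_2\ge c$ with high probability. If $\mu=0$, this norm is $\oP(1)$.
\end{itemize}
\end{theorem}

\begin{example}
Let $M=1$, $y=H_3(z)$, $\sigma=\sin$ and $\eta_t=1$, with a reused batch. Then $\Ex[yz]=\Ex[y^2z]=0$ and $\Ex[y^3z]=324$, so $k_\star=3=k_2$. Also $\mu=-(e^{-1/2}+e^{-9/2})/2\ne0$. For $N^{1/3}\ll T\le N^{1/2-\delta}$, the second singular vector is correlated with the target and the first is not.
\end{example}

\section{Conclusion}

When the total step-size is polynomially smaller than $\sqrt N$, the outliers are determined by finitely many polynomials $\omega(\tau)$ in the step-sizes and by one Gram matrix, however many steps are taken. Under Condition~\ref{c:generic} they can be counted exactly. At total step-size $\sqrt N$ we determine growth exponents, but not the bulk or the rate at which the number of diverging singular values grows. Non-smooth activations such as ReLU are not covered.

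\appendix

\section{Useful Lemmas}

Conditions~\ref{c:dim} and~\ref{c:smooth} hold throughout. Let $\bw,\bw'\sim\normal(0,\bI_d/d)$ be independent of each other and of the data. Every weight below is a product of two factors. One is a polynomial in $(y,\bz)$ with coefficients depending on $b$. The other is a smooth function of $(h,h')$ with polynomially bounded derivatives. We write $\gamma_v(i)$ for the weight evaluated at the batch of sample $i$ and at $(y_i,\bU_\star^\top\bx_i,\bx_i^\top\bw,\bx_i^\top\bw')$. Unrolling \eqref{eq:F} gives
\begin{align}\label{eq:unroll}
\bF_\tau(\bw)=n^{-|\tau|}\sum_{i:V(\tau)\to[n]}\bx_{i_{\rm root}}\prod_v\gamma_v(i_v)\prod_{uv\in E(\tau)}\bx_{i_u}^\top\bx_{i_v}.
\end{align}

\begin{lemma}\label{lem:wick}
Fix a weighted tree $\cT=(V,E)$ and a partition $\pi$ of $V$. Summing over the maps $i:V\to[n]$ whose level sets are the blocks of $\pi$,
\begin{align*}
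n^{-|V|}\,\Ex\sum_i\prod_v\gamma_v(i_v)\prod_{uv\in E}\bx_{i_u}^\top\bx_{i_v}=\val_\pi(\cT)+O(1/N).
\end{align*}
If some edges carry $\bx_{i_u}^\top(\bI-\bU_\star\bU_\star^\top)\bx_{i_v}$ instead, the same holds with the $\bz$-coordinates omitted from $\vchi_u^\top\vchi_v$ on those edges.
\end{lemma}

\begin{proof}
Condition on $\bw,\bw'$. Apply Gram--Schmidt to $(\bU_\star,\bw,\bw')$ to get $\bU\in\R^{d\times(M+2)}$. Put $\vchi_i=\bU^\top\bx_i$ and $\bx_i^\perp=\bx_i-\bU\vchi_i$. Then $(\bx_i^\top\bw,\bx_i^\top\bw')=\vchi_i^\top\bR$, where $\bR=\bU^\top[\bw,\bw']$. The vectors $\bx_i^\perp$ are standard Gaussian in dimension $d-M-2$. They are independent of the $\vchi_i$ and of all weights.

On each edge choose one of the two terms of
\begin{align*}
\bx_{i_u}^\top\bx_{i_v}=\vchi_{i_u}^\top\vchi_{i_v}+(\bx_{i_u}^\perp)^\top\bx_{i_v}^\perp .
\end{align*}
Let $E'$ be the set of edges with the second choice. By Wick's formula, the expectation over the $\bx_i^\perp$ is a sum over pairings of the half-edges of $E'$ at each block. A pairing splits $E'$ into some number $\ell$ of closed trails of $\cT/\pi$, and it contributes $(d-M-2)^\ell$. There are at most $n^{|\pi|}$ maps $i$, so the resulting term is $O(n^{|\pi|-|V|+\ell})$.

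The trails are disjoint nonzero elements of the cycle space of $\cT/\pi$ over $\mathbb F_2$. This space has dimension $|E|-|\pi|+1=|V|-|\pi|$. Hence the term is $O(1/N)$ unless the trails form a basis. If they do, every cycle is a union of trails, and by minimality it is a single trail. Every trail contains a cycle, so the trails are exactly the cycles. Thus $\cT/\pi$ is a cactus, $E\setminus E'$ is its set of bridges, and the pairing is determined. Conversely, a cactus gives exactly one such term.

The number of maps $i$ that send the blocks to prescribed batches $b^1,\dots,b^{|\pi|}$ is $n^{|\pi|}(\prod_l\xi_{b^l}+O(1/n))$. So the conditional expectation is $\Phi(\bR)+O(1/N)$, where $\Phi(\bR)$ is \eqref{eq:val} with $(h,h')$ replaced by $\vchi^\top\bR$ inside the weights. All error constants are polynomially bounded in $\|\bR\|_\Fr$. The function $\Phi$ is smooth with polynomially bounded derivatives.

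Let $\bR_0=[\be_{M+1},\be_{M+2}]$. Two entries of $\sqrt d\,\bR$ are chi variables with $d-O(1)$ degrees of freedom, and the others are zero or standard Gaussian. Hence $\Ex\bR=\bR_0+O(1/N)$ and $\Ex\|\bR-\bR_0\|_\Fr^p=O(N^{-p/2})$. A second-order Taylor expansion gives $\Ex\Phi(\bR)=\Phi(\bR_0)+O(1/N)$, as claimed. Inserting the projection only removes the first $M$ coordinates of $\vchi$ from an edge.
\end{proof}

\begin{lemma}\label{lem:regular}
Fix $\tau$. Then $\|\bX\bF_\tau(\bw)\|_\infty\prec1$ and $\|\bF_\tau(\bw)\|_2\prec1$. View $\bF_\tau(\bw)$ as a function of the standard Gaussian vector formed by $\bX$, the normalized noise and $\sqrt d\,\bw$. Its Jacobian has operator norm $\prec N^{-1/2}$.
\end{lemma}

\begin{proof}
Attach $2p$ copies of $\tau$ to a new vertex of weight $1$. By \eqref{eq:unroll} and Lemma~\ref{lem:wick} for this tree, $\Ex\sum_i(\bx_i^\top\bF_\tau)^{2p}=O(n)$. As $p$ is arbitrary, $\|\bX\bF_\tau\|_\infty\prec1$. We also have $\|\by^{(b)}\|_\infty\prec1$, $\|\bX\bw\|_\infty\prec1$ and $\|\bX\|_\op\prec\sqrt N$. So every factor of $\bp_\tau$ has sup norm $\prec1$. This gives $\|\bp_\tau\|_2\prec\sqrt N$ and $\|\bF_\tau\|_2\prec1$.

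For the Jacobian we use induction on $|\tau|$. Let $\partial$ be the derivative in a unit direction. The following bounds are uniform in that direction. Condition~\ref{c:smooth} gives $\|\partial\by^{(b)}\|_2\prec1$. Moreover,
\begin{align*}
\|\partial(\bX\bw)\|_2&\le\|\bw\|_2+\|\bX\|_\op/\sqrt d\prec1,\\
\|\partial(\bX\bF_{\tau_l})\|_2&\le\|\bF_{\tau_l}\|_2+\|\bX\|_\op\|\partial\bF_{\tau_l}\|_2\prec1.
\end{align*}
The product rule gives $\|\partial\bp_\tau\|_2\prec1$. Therefore $\|\partial\bF_\tau\|_2\le(\|\bp_\tau\|_2+\|\bX\|_\op\|\partial\bp_\tau\|_2)/n\prec N^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:rows}
Let $\bE_\tau\in\R^{N\times d}$ have rows $(\bF_\tau(\bw_{0,j})-\bv_\tau)^\top$. Then $\Ex\|\bE_\tau\|_\op^2=O(N^\epsilon)$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
If $\bE$ has $N$ independent rows $\bE_j$ with second moment matrix $\boldsymbol\Sigma$, then by \cite[Theorem 5.48]{Ver},
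\begin{align*}
\Ex\|\bE\|_\op^2\le C\big(N\|\boldsymbol\Sigma\|_\op+\log N\cdot\Ex\max_j\|\bE_j\|_2^2\big).
\end{align*}
We apply this conditionally on the data, given which the rows of $\bE_\tau$ are independent and centered. The Gaussian Poincar\'e inequality in $\sqrt d\,\bw$ and Lemma~\ref{lem:regular} give $\|\boldsymbol\Sigma\|_\op\prec1/N$. Each row has norm $\prec1$, and so does the largest row.
\end{proof}

\begin{lemma}\label{lem:gram}
Let $\bV=[\bU_\star,(\bv_\tau)_{|\tau|\le K}]$ and $\bA=[N^{(k-1)/2}\ba^{\odot k}]_{k\le K}$. Then $\Ex\bV^\top\bV=\bGam+O(1/N)$ and $\bGam\succeq0$. There are $\bP,\bQ$ with orthonormal columns, depending only on $\ba$ and the data, such that for every $\epsilon>0$,
\begin{align*}
\|\bV-\bQ\bGam^{1/2}\|_\op=\OP(N^{\epsilon-1/2}),\qquad\|\bA-\bP\bH^{1/2}\|_\op=\OP(N^{-1/2}).
\end{align*}
\end{lemma}

\begin{proof}
We have $\Ex\bv_\tau^\top\bv_{\tau'}=\Ex\bF_\tau(\bw)^\top\bF_{\tau'}(\bw')$. The first claim therefore follows from \eqref{eq:unroll} and Lemma~\ref{lem:wick}. The matrix $\bGam$ is a continuous function of $(\phi,\xi_1,\dots,\xi_B)$. Letting the dimensions grow with ratios tending to any given values shows that $\bGam\succeq0$.

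Write $|\bV|=(\bV^\top\bV)^{1/2}$ and $\mathbf M=\Ex|\bV|$. The map $\bV\mapsto|\bV|$ is $\sqrt2$-Lipschitz in Frobenius norm \cite{AY}. By Lemma~\ref{lem:regular} and Jensen's inequality, the Jacobian of $\bV$ in the data is $\prec N^{-1/2}$. The Poincar\'e inequality for the finitely many entries of $|\bV|$ gives $\Ex\||\bV|-\mathbf M\|_\Fr^2=O(N^{2\epsilon-1})$. Consequently,
\begin{align*}
\mathbf M^2=\Ex\bV^\top\bV-\Ex(|\bV|-\mathbf M)^2=\bGam+O(N^{2\epsilon-1}).
\end{align*}
For positive semidefinite matrices, $\|\mathbf M-\bGam^{1/2}\|_\op\le\|\mathbf M^2-\bGam\|_\op^{1/2}$ \cite[Theorem X.1.1]{Bhatia}. Now take $\bQ$ from a polar decomposition $\bV=\bQ|\bV|$.

The entries of $\bA^\top\bA$ are empirical moments of $N$ standard Gaussians, so $\bA^\top\bA=\bH+\OP(N^{-1/2})$. As $\bH$ is positive definite, $|\bA|=\bH^{1/2}+\OP(N^{-1/2})$. Take $\bP$ from $\bA=\bP|\bA|$.
\end{proof}

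The next lemma provides the lower bounds on the spikes. It shows that a tree cannot be canceled by other trees of the same or smaller size. Put $c(\tau)=\prod_v\Ex\sigma^{(1+\deg v)}(G)$.

\begin{lemma}\label{lem:independence}
Let $|\tau|=k\le K$, and let $\vlam$ be supported on trees with at most $k$ vertices. Then $\|\bGam^{1/2}\vlam\|_2\ge c\,|\lambda_\tau\,c(\tau)|$.
\end{lemma}

\begin{proof}
Let $\bar\bx_i=(\bI-\bU_\star\bU_\star^\top)\bx_i$, and define the test vector
\begin{align*}
\bt=n^{-k}\sum_{\substack{i:V(\tau)\to[n]\\ \text{injective}}}\bar\bx_{i_{\rm root}}\prod_v(y_{i_v}-\Ex y)1\{i_v\in I_{b(v)}\}\prod_{uv\in E(\tau)}\bar\bx_{i_u}^\top\bar\bx_{i_v}.
\end{align*}
Lemma~\ref{lem:wick} gives $\Ex\|\bt\|_2^2\le C$. Now let $|\tau'|\le k$. The same lemma evaluates $\Ex\,\bt^\top\bv_{\tau'}$ on the tree that joins $\tau$ and $\tau'$ at their roots. The sum runs over partitions that keep the vertices of $\tau$ apart, and no edge touching $\tau$ carries a $\bz$-coordinate.

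A block that consists of a single vertex of $\tau$ contributes the factor $\Ex[y-\Ex y]=0$. So a nonzero term requires $|\tau'|=k$, with $\pi$ a bijection between the two vertex sets. The quotient must then have $k$ edge-disjoint cycles on $2k-1$ edges, and only the joining edge can be a loop. It follows that this edge is a loop and that all other edges form parallel pairs. Each pair has one edge from each tree. Hence $\pi$ is an isomorphism of rooted trees, and the indicators force it to preserve colors. There are no bridges, so
\begin{align*}
\Ex\,\bt^\top\bv_{\tau'}=1\{\tau'=\tau\}\,\aut(\tau)\,(\phi\Var y)^k\,c(\tau)+O(1/N).
\end{align*}
Apply Cauchy--Schwarz to $\Ex\,\bt^\top\bV\vlam$ and use $\Ex\|\bV\vlam\|_2^2=\vlam^\top\bGam\vlam+O(\|\vlam\|_2^2/N)$. To remove the errors, fix $\vlam$ and let the dimensions grow with ratios tending to the given values. The resulting constant is uniform over compact sets of positive ratios.
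\end{proof}

We need the outlier formula of \cite{BGN} uniformly over spikes of all sizes.

\begin{lemma}\label{lem:bbp}
Let $\bP\in\R^{N\times K}$ and $\bQ\in\R^{d\times m}$ have orthonormal columns and be independent of $\bW_0$, with $K\le m$ fixed. For $j\le K$,
\begin{align*}
\sup_{\bS\in\R^{K\times m}}\big|s_j(\bW_0+\bP\bS\bQ^\top)-\rho(s_j(\bS))\big|=\oP(1).
\end{align*}
\end{lemma}

\begin{proof}
Replacing $\psi$ by its limit changes $\rho$ by $o(1)$ uniformly, so we do this. Write $\widehat{\mathbf Y}=\left[\begin{smallmatrix}0&\mathbf Y\\ \mathbf Y^\top&0\end{smallmatrix}\right]$ and $\bO=\diag(\bP,\bQ)$. For $x>\|\bW_0\|_\op$, let $\bR(x)=\bO^\top(x-\widehat\bW_0)^{-1}\bO\succ0$. Let $\nu(x)$ count the singular values of $\bW_0+\bP\bS\bQ^\top$ above $x$. By congruence with $(x-\widehat\bW_0)^{-1/2}$, this is the number of eigenvalues of $\bR^{1/2}\widehat\bS\bR^{1/2}$ above $1$. Equivalently, it is the number of positive eigenvalues of $\widehat\bS-\bR(x)^{-1}$.

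By rotational invariance of $\bW_0$, we may take $\bP,\bQ$ independent and uniformly distributed. For fixed $x>1+\sqrt\psi$, the Marchenko--Pastur law and the limit $\|\bW_0\|_\op\to1+\sqrt\psi$ then give $\bR(x)\to\diag(m_1\bI,m_2\bI)$ in probability. Here $1/m_1=x-m_2$ and $1/m_2=x-\psi m_1$. These equations identify $\vartheta(x):=(m_1m_2)^{-1/2}$ as the inverse of $\rho$. The matrix $\widehat\bS-\lambda\diag(\bI/m_1,\bI/m_2)$, $\lambda>0$, has one positive eigenvalue for each $s_l(\bS)>\lambda\vartheta(x)$. Taking $\lambda$ slightly above and below $1$, we get for each small $\epsilon>0$, with high probability and for all $\bS$,
\begin{align}\label{eq:sandwich}
\#\{l:s_l(\bS)>\vartheta(x)+\epsilon\}\le\nu(x)\le\#\{l:s_l(\bS)>\vartheta(x)-\epsilon\}.
\end{align}
For large $x$, the Schur complement formula gives $\bR(x)^{-1}=x\bI-\bO^\top\widehat\bW_0\bO+O(1/x)$ on the event $\|\bW_0\|_\op\le C$. The middle term is $\oP(1)$, and $\vartheta(x)=x+O(1/x)$. So \eqref{eq:sandwich} holds simultaneously for all $x\ge x_0(\epsilon)$. By a finite union bound, it holds at all points $x=1+\sqrt\psi+l\epsilon$, $l\ge1$.

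Finally, $\rho$ is nondecreasing and $1$-Lipschitz, and interlacing gives $s_j(\bW_0+\bP\bS\bQ^\top)\ge s_{j+K}(\bW_0)=1+\sqrt\psi+\oP(1)$. The supremum is therefore at most $3\epsilon$ with high probability.
\end{proof}

\section{Proof of Theorem~\ref{thm:expansion}}

\begin{proof}
Assume first Condition~\ref{c:steps}(a). Fix an integer $J\ge\max(K,2/\delta)$ and then a small $\kappa>0$. Constants in exponents below do not depend on $\kappa$. By Lemmas~\ref{lem:regular} and~\ref{lem:rows}, with high probability we have $\|\ba\|_\infty\le N^{\kappa-1/2}$, $\|\bX\|_\op\le C\sqrt N$, and
\begin{align*}
\|\by^{(b)}\|_\infty,\ \ \|\bX\bw_{0,j}\|_\infty,\ \ \|\bX\bF_\tau(\bw_{0,j})\|_\infty,\ \ \|\bv_\tau\|_2,\ \ \|\bE_\tau\|_\op\ \le N^\kappa
\end{align*}
for all $b$, $j$ and $|\tau|\le J$. This event does not involve the schedule, and the rest of the proof is deterministic.

\paragraph{An Approximate Trajectory.} Fix a neuron, and write $\bw=\bw_{0,j}$ and $a=a_j$. Let $\omega_t$ be $\omega$ for the first $t$ steps. For $\tau=[\tau_1,\dots,\tau_r]_b$,
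\begin{align}\label{eq:omega}
\omega_t(\tau)-\omega_{t-1}(\tau)=1\{b_t=b\}\,\eta_t\prod_l\omega_{t-1}(\tau_l).
\end{align}
Define
\begin{align*}
\bar\bw_t=\bw+\sum_{|\tau|\le J}\frac{a^{|\tau|}\omega_t(\tau)}{\aut(\tau)}\bF_\tau(\bw).
\end{align*}
For $t<T$ we have $|a^{|\tau|}\omega_t(\tau)|\le(CN^{\kappa-\delta})^{|\tau|}$. Hence $\|\bX(\bar\bw_t-\bw)\|_\infty\le CN^{2\kappa-\delta}$.

For $t\le T$, expand $\sigma'(\bX\bar\bw_{t-1})$ entrywise around $\bX\bw$ to order $J-1$, and multiply out the powers. A multiset of subtrees with multiplicities $\mu_1,\mu_2,\dots$ receives the factor $1/\prod_i\mu_i!$. Since $\aut(\tau)=\prod_i\mu_i!\prod_l\aut(\tau_l)$, we obtain
\begin{align*}
\bff_b(\bar\bw_{t-1})=\sum_{\substack{\tau=[\tau_1,\dots,\tau_r]_b\\|\tau|\le J}}\frac{a^{|\tau|-1}\prod_l\omega_{t-1}(\tau_l)}{\aut(\tau)}\bF_\tau(\bw)+\frac1n\bX^\top\boldsymbol\zeta .
\end{align*}
The vector $\boldsymbol\zeta$ collects the Taylor remainder and the terms with $\sum_l|\tau_l|\ge J$. Thus $\|\boldsymbol\zeta\|_\infty\le N^{C\kappa-J\delta}$, and $\|\bX^\top\boldsymbol\zeta/n\|_2\le1/N$. By \eqref{eq:omega},
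\begin{align*}
\|\bar\bw_t-\bar\bw_{t-1}-\eta_ta\,\bff_{b_t}(\bar\bw_{t-1})\|_2\le|\eta_ta|/N.
\end{align*}

\paragraph{Stability.} Let $\Delta_t=\|\bw_{t,j}-\bar\bw_t\|_2$, so that $\Delta_0=0$. Suppose $\Delta_{t-1}\le N^{-1/2}$. All preactivations on the segment from $\bw_{t-1,j}$ to $\bar\bw_{t-1}$ are then at most $N^\kappa+C$ in absolute value. So $\bff_{b_t}$ is $N^{C\kappa}$-Lipschitz on this segment, and
\begin{align*}
\Delta_t\le(1+|\eta_ta|N^{C\kappa})\Delta_{t-1}+|\eta_ta|/N.
\end{align*}
Since $\eta_{<T}|a|N^{C\kappa}=o(1)$, induction gives $\Delta_t\le2|a|\eta_{<T}/N\le N^{-1/2}$ for all $t<T$. In the last step $|\eta_Ta|\le CN^\kappa$, so $\Delta_T\le\eta N^{C\kappa-3/2}$.

\paragraph{Collecting the Rows.} Up to an error $\eta N^{C\kappa-1}$ in Frobenius norm,
\begin{align}\label{eq:stack}
\bW_T=\bW_0+\sum_{|\tau|\le J}\frac{\omega(\tau)}{\aut(\tau)}\Big(\ba^{\odot|\tau|}\bv_\tau^\top+\diag(\ba)^{|\tau|}\bE_\tau\Big).
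\end{align}
We have $|\omega(\tau)|\le\eta\,\eta_{<T}^{|\tau|-1}$. Hence each term containing $\bE_\tau$ has norm at most $\eta N^{C\kappa-1/2}$. A rank-one term with $|\tau|>K$ has norm at most $\eta N^{C\kappa-K\delta}\le\eta N^{C\kappa-1/2}$. Taking $\kappa$ small proves case (a).

In case (b), take $J=K$ and use the full Taylor expansion of the polynomial $\sigma'$. We have $\bF_\tau=0$ if some vertex has at least $L$ children, and $\omega_t(\tau)=0$ if $\tau$ has more than $t$ levels. All other trees have at most $D_T\le K$ vertices. So $\bar\bw_t$ solves \eqref{eq:gd}, and \eqref{eq:stack} is exact. The terms containing $\bE_\tau$ are bounded as before.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Write $\vbeta_\star$ for the target direction and $\by=\by^{(1)}$. Here $\Ex y=\Ex[yz]=0$, $\Ex[y^2z]=12$ and $\Ex[\sigma'(G)\sigma''(G)]=14$. We have $\bu_2=\pm\eta_1\eta_2\bv_\tau$, where $\tau$ has two vertices and the sign allows for the absolute value. In $\Gamma_{1\tau}$, the partition into two blocks contributes zero, because $\Ex[y\sigma'(h)\vchi]=0$. The partition with one block contributes $12\cdot14\,\phi$. By Lemma~\ref{lem:gram}, $\vbeta_\star^\top\bv_\tau=168\phi+\oP(1)$.

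On the other hand, $\tilde\bu_2=2\eta_1\eta_2n^{-2}\bX^\top(\by\odot\bX\bX^\top\by)$, so
\begin{align*}
\frac{\vbeta_\star^\top\tilde\bu_2}{\eta_1\eta_2}=2\Big\langle\frac1n\bX^\top(\by\odot\bX\vbeta_\star),\ \frac1n\bX^\top\by\Big\rangle .
\end{align*}
The coordinate along $\vbeta_\star$ contributes $\oP(1)$ to the inner product, since $\Ex[yz]=0$. Given $\bX\vbeta_\star$, the other $d-1$ coordinates form independent centered Gaussian pairs. They have variances $\OP(1/n)$ and covariance $(12+\oP(1))/n$. So the display equals $24\phi+\oP(1)$, and $\|\bu_2-\tilde\bu_2\|_2\ge c\eta_1\eta_2$ with high probability.

Take $K\ge3$ large enough for Condition~\ref{c:steps}. The smallest singular value of $\bA$ is bounded below by Lemma~\ref{lem:gram}. Hence, with $\tilde\bu_k=0$ for $k>1+\Lambda$,
\begin{align*}
\Big\|\sum_{k\le K}\ba^{\odot k}(\bu_k-\tilde\bu_k)^\top\Big\|_\op\ge cN^{-1/2}\|\bu_2-\tilde\bu_2\|_2 .
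\end{align*}
The remainder in Theorem~\ref{thm:expansion} is $\oP(1)$, and the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:location}}

\begin{proof}
The sum in Theorem~\ref{thm:expansion} equals $\bA\bOm\bV^\top$. Since $|\omega(\tau)|\le\eta(C\sqrt N)^{|\tau|-1}$, we have $\|\bOm\|_\op\le C\eta$. Substituting the two approximations of Lemma~\ref{lem:gram} gives \eqref{eq:PSQ}. For a subcritical schedule its right side is $o(1)$ when $\epsilon<\delta$, so Lemma~\ref{lem:bbp} gives the singular values.

Finally, $\|\bW_T-\bP\bS\bQ^\top\|_\op=\OP(1)$. When the gap diverges, the Davis--Kahan theorem for the symmetrized matrices gives $\br_j(\bW_T)=\pm\bQ\br_j(\bS)+\oP(1)$. Take the inner product with $\vbeta_{\star,p}=\bV\be_p=\bQ\bGam^{1/2}\be_p+\oP(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:orders}}

\begin{proof}
Write $\bS=\sum_{k\le K}\vell_k\bq_k^\top$, where $\vell_k=\bH^{1/2}\be_k$ and $\bq_k=\bGam^{1/2}\bOm^\top\be_k$. Let $\bq_k^\perp$ be the component of $\bq_k$ orthogonal to $\bq_1,\dots,\bq_{k-1}$. Of Condition~\ref{c:steps}, we use only $\eta\le C\sqrt N$.

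\paragraph{Upper Bounds.} If a vertex of $\tau$ has at least $L$ children, then $\bv_\tau=0$. If $\sigma'$ is even, then $\bF_\tau(-\bw)=(-1)^{|\tau|-1}\bF_\tau(\bw)$, so $\bv_\tau=0$ for even $|\tau|$. These identities hold in all dimensions. In both cases Lemma~\ref{lem:gram} therefore gives $\Gamma_{\tau\tau}=0$, that is, $\bGam^{1/2}\be_\tau=0$. Hence
\begin{align}\label{eq:upper}
\bq_k=0\ \text{ for }k\notin\cK,\qquad\|\bq_k\|_2\le C\theta_k,\qquad\theta_{k+1}\le\frac{\eta_{<T}}{\sqrt N}\,\theta_k .
\end{align}
The last inequality follows by deleting a leaf.

\paragraph{Lower Bounds.} We claim that for $k\in\cK$ with $\theta_k>0$, some tree with $k$ vertices has $c(\tau)\ne0$ and $N^{(1-k)/2}\omega(\tau)\ge c\theta_k$.

Under Condition~\ref{c:generic}(a), if $\sigma'$ is not even, the maximizer in the definition of $\theta_k$ works. If $\sigma'$ is even, then $k$ is odd, and $L$ is odd or infinite. Take a labeling of the maximizer. The degrees sum to $k-1$, so an even number of them are odd. Pick two vertices $u,v$ of odd degree with $t(u)\ge t(v)$, and move one child of $v$, with its subtree, to $u$. That subtree has times below $t(v)$, so it does not contain $u$. The result is a tree with the same valid labeling. Its degrees stay below $L$, because an odd degree is at most $L-2$. Repeating this makes all degrees even, and then $c(\tau)\ne0$. The product of the steps is unchanged, and there are finitely many trees on these $k$ vertices. Summing over the labelings proves the claim.

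Under Condition~\ref{c:generic}(b), all trees with $k$ vertices have $\omega\le\eta^k$. Take a path if $k_2=2$, and a tree with degrees in $\{0,2\}$ if $k_2=3$. Its colorings have at least $\binom Tk$ labelings in total. One of them therefore has $\omega\ge c\eta^k$, which proves the claim.

Now $\bq_k^\perp=\bGam^{1/2}\vlam$ for some $\vlam$ supported on trees with at most $k$ vertices, with $\lambda_\tau=\Omega_{k\tau}$ when $|\tau|=k$. Lemma~\ref{lem:independence} gives
\begin{align}\label{eq:lower}
\|\bq_k^\perp\|_2\ge c\theta_k\qquad\text{for }k\in\cK,\ k\le K .
\end{align}

\paragraph{Combining the Bounds.} Consider the vectors $\bq_k/\theta_k$ with $k\in\cK$, $k\le K$ and $\theta_k>0$. They are bounded, and their Gram determinant is bounded below by \eqref{eq:lower}. So the matrix with these columns has singular values in $[c,C]$. The same is true of the $\vell_k$. The singular values of $\bS$ are therefore comparable to these $\theta_k$ in decreasing order. By \eqref{eq:upper}, this is their natural order up to constants.
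\end{proof}

For a subcritical schedule we can say more. In this case $\theta_{k+1}\le CN^{-\delta}\theta_k$. Suppose $\theta_{k_j}>0$. The $j$-th exterior power of $\bS$ is
\begin{align*}
\textstyle\bigwedge^j\bS=\sum_{|I|=j}\big(\bigwedge_{k\in I}\vell_k\big)\big(\bigwedge_{k\in I}\bq_k\big)^\top .
\end{align*}
By \eqref{eq:upper} and \eqref{eq:lower}, the term $I=\{k_1,\dots,k_j\}$ exceeds all others by a factor of at least $cN^\delta$. The top singular value of $\bigwedge^j\bS$ is $s_1(\bS)\cdots s_j(\bS)$, with right singular vector $\br_1(\bS)\wedge\dots\wedge\br_j(\bS)$. Comparing the cases $j$ and $j-1$ yields
\begin{align}\label{eq:graded}
s_j(\bS)=(1+o(1))\,\|\vell_{k_j}^\perp\|_2\,\|\bq_{k_j}^\perp\|_2,\qquad
\br_j(\bS)=\pm\frac{\bq_{k_j}^\perp}{\|\bq_{k_j}^\perp\|_2}+o(1),
\end{align}
where $\vell_{k_j}^\perp$ is the component of $\vell_{k_j}$ orthogonal to $\vell_{k_1},\dots,\vell_{k_{j-1}}$.

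\section{Proof of Corollary~\ref{cor:count}}

\begin{proof}
Take $K$ large. By Theorems~\ref{thm:location} and~\ref{thm:orders}, $s_j(\bW_T)$ diverges if $\theta_{k_j}\to\infty$. It equals $1+\sqrt\psi+\oP(1)$ if $\theta_{k_j}\to0$.

(i) Only stars have labelings. So $\theta_1\asymp\eta_1+\eta_2$, and $\theta_k=0$ for $k>L$. For $2\le k\le L$, \eqref{eq:star} gives $\theta_k\asymp N^{\alpha_2-(k-1)(1/2-\alpha_1)}$. With $\Lambda$ as in \eqref{eq:Lambda}, $\theta_k$ diverges for $k\le1+\Lambda$ and tends to zero otherwise.

(ii) A tree with $k$ vertices, at most $T$ levels and all degrees below $L$ exists exactly when $k\le D_T$. Its colorings have at least $\max(1,\binom Tk)\ge(T/k)^k$ labelings in total. Hence $\theta_k\asymp\eta^kN^{(1-k)/2}\asymp N^{(1-k(1-2\alpha))/2}$ for $k\le D_T$, and $\theta_k=0$ otherwise.

(iii) Each ratio $\omega(\tau)/\eta^{|\tau|}$ is a Riemann sum with a positive limit, and $\bGam$ converges. So the vectors $\bq_k/(\eta^kN^{(1-k)/2})$, $k\in\cK$, converge. Their limits are linearly independent by \eqref{eq:lower}. Now apply \eqref{eq:graded} and Theorem~\ref{thm:location}.
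\end{proof}

\section{Proof of Theorem~\ref{thm:boundary}}

\begin{proof}
Put $k=k_j$. Fix $\delta\in(0,1/2)$ with $\delta(k+1)<\epsilon$, and take $K\ge\max(k,1/(2\delta))$.

\paragraph{Lower Bound.} Neurons with small second-layer weights evolve as if the schedule were subcritical. Let $\cJ=\{l\in[N]:|a_l|\le N^{-1/2-\delta}\}$. With high probability $|\cJ|\asymp N^{1-\delta}$. A subscript $\cJ$ denotes restriction to these rows.

The rows in $\cJ$ do not change if we replace $\eta_t$ by $N^{-\delta}\eta_t$ and $a_l$ by $N^\delta a_l1\{l\in\cJ\}$. Neither do the corresponding rows of the spikes. The new schedule is subcritical. The proof of Theorem~\ref{thm:expansion} used only the bound $\|\ba\|_\infty\le N^{\kappa-1/2}$ on the second layer, and this bound still holds. Therefore
\begin{align*}
\|(\bW_T)_\cJ-(\bW_0)_\cJ-\bA_\cJ\bOm\bV^\top\|_\op=\oP(1).
\end{align*}
Write $\bA_\cJ=\widetilde\bA\bD$ with $\bD=\diag(N^{-\delta(i+1/2)})_{i\le K}$. Then $\widetilde A_{li}=N^{-(1-\delta)/2}(N^{1/2+\delta}a_l)^i$. Given $\cJ$, the numbers $N^{1/2+\delta}a_l$, $l\in\cJ$, are independent, and their law tends to the uniform law on $[-1,1]$. So $\widetilde\bA^\top\widetilde\bA$ converges in probability to a positive definite matrix.

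Since $\|\bD\bOm\|_\op\le CN^{1/2-\delta}$, Lemma~\ref{lem:gram} lets us replace $\bV$ by $\bQ\bGam^{1/2}$ at a cost of $\oP(1)$. The rows of $\bD\bOm\bGam^{1/2}$ are $N^{-\delta(i+1/2)}\bq_i^\top$. By \eqref{eq:upper} and \eqref{eq:lower}, its $j$-th singular value is at least $cN^{-\delta(k+1/2)}\theta_k$. All $|\cJ|$ singular values of $(\bW_0)_\cJ$ tend to $1$, because $|\cJ|=o(d)$. Weyl's inequality and interlacing now give, with high probability,
\begin{align*}
s_j(\bW_T)\ge s_j\big((\bW_T)_\cJ\big)\ge\max\big(\tfrac12,\ cN^{-\delta(k+1/2)}\theta_k-2\big).
\end{align*}
This implies the lower bound.

\paragraph{Upper Bound.} Whenever Condition~\ref{c:steps} holds and the steps are nonnegative, \eqref{eq:upper} gives $s_j(\bS)\le C\sum_{i\ge k}\|\bq_i\|_2\le C\theta_k$. By \eqref{eq:PSQ}, $s_j(\bW_T)\le C\theta_k+N^\delta$ with high probability. This settles the polynomial case, after enlarging $K$.

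In the other case, let $t_0\le T$ be the largest time with $\eta_{<t_0}\le N^{1/2-\delta}$. The first $t_0$ steps satisfy Condition~\ref{c:steps}(a), and truncating the schedule does not increase $\theta_k$. So $s_j(\bW_{t_0})\le C\theta_k+N^\delta$.

As $\sigma'$ is bounded, with high probability $\|\ba\|_2\le2$ and $\sup_{b,\bw}\|\bff_b(\bw)\|_2\le C$. For $t>t_0$ we have $\eta_{<t}>N^{1/2-\delta}$. Hence, by \eqref{eq:star},
\begin{align*}
\|\bW_T-\bW_{t_0}\|_\Fr\le C\sum_{t>t_0}\eta_t\le CN^{\delta(k-1)}\theta_k .
\end{align*}
Adding the two bounds finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:align}}

\begin{proof}
Take $K\ge k_{j+1}$. The gap assumption of Theorem~\ref{thm:location} holds by Theorem~\ref{thm:orders} and \eqref{eq:upper}. With \eqref{eq:graded}, this gives
\begin{align}\label{eq:overlap}
|\vbeta_{\star,p}^\top\br_j(\bW_T)|=\frac{|\be_p^\top\bGam^{1/2}\bq_k^\perp|}{\|\bq_k^\perp\|_2}+\oP(1),\qquad
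\be_p^\top\bGam^{1/2}\bq_l=\sum_{|\tau|=l}\Omega_{l\tau}\Gamma_{p\tau}.
\end{align}
Consider one partition in the formula for $\Gamma_{p\tau}$, and expand the inner products on the bridges in coordinates. In each resulting term, the bridges that carry a coordinate of $\bz$ form a forest on the blocks. Look at the component of the block that contains the root. If that block is isolated, call it $Z$. Otherwise let $Z$ be a leaf of the component other than the root block.

In both cases exactly one explicit coordinate of $\bz$ appears at $Z$. Since $(y,\bz)$ is independent of $(b,h,h')$, the term contains a coordinate of $\Ex[y^{|Z|}\bz]$ as a factor. It vanishes unless $|Z|\ge k_\star$.

\paragraph{Part (i).} It follows that $\Gamma_{p\tau}=0$ for $|\tau|<k_\star$, and \eqref{eq:overlap} gives the first claim.

For the second claim, we observe that $Z$ consists of one vertex and some of its descendants. This is clear if $Z$ contains the root. Otherwise $Z$ is the endpoint, away from the root, of a bridge $uv$ with $v$ a child of $u$. Because $uv$ is a bridge, no block meets both the subtree of $v$ and its complement. So $Z$ contains $v$ and lies in that subtree.

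With fresh batches and $\omega(\tau)\ne0$, no vertex has the same color as one of its descendants. The color indicators then force $|Z|=1$. Hence $\Omega_{l\tau}\Gamma_{p\tau}=0$ for all $\tau$ when $k_\star>1$.

\paragraph{Part (ii).} For $|\tau|=k=k_\star$, only the partition with one block survives. The vectors $\bq_l$ with $l<k$ are orthogonal to $\bGam^{1/2}\be_p$. Therefore
\begin{align*}
\be_p^\top\bGam^{1/2}\bq_k^\perp=\phi^{k-1}\,\Ex[y^kz_p]\ N^{(1-k)/2}\sum_{|\tau|=k}\frac{\omega(\tau)}{\aut(\tau)}\,\Ex\prod_v\sigma^{(1+\deg v)}(G).
\end{align*}
For $T=2$ only the star contributes, and the sum equals $\eta_2\eta_1^{k-1}\mu/(k-1)!$.

For equal steps with $T\to\infty$, we have $\omega(\tau)/\eta^k\to1/\tau!$, where $\tau!$ is the product of the sizes of the subtrees rooted at the vertices of $\tau$. The tree expansion of the solution of $\dot x=\sigma'(x)$ \cite[Section III.1]{HLW} states that
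\begin{align*}
\sum_{|\tau|=k}\frac{\prod_v\sigma^{(1+\deg v)}(x)}{\tau!\,\aut(\tau)}=\frac1{k!}\Big(\sigma'\frac d{dx}\Big)^{k-1}\sigma'(x).
\end{align*}
So in this case the sum equals $\eta^k(\mu/k!+o(1))$.

In both cases $\|\bq_k^\perp\|_2\asymp\theta_k$. Since $\Ex[y^k\bz]\ne0$, \eqref{eq:overlap} gives
\begin{align*}
c|\mu|-\oP(1)\le\|\bU_\star^\top\br_j(\bW_T)\|_2\le C|\mu|+\oP(1),
\end{align*}
which proves the theorem.
\end{proof}

\end{document}
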